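# Stochastic Bandits with Non-stationary Rewards: Instance-Optimal Attack and Minimax-Optimal Defense

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study reward attacks on non-stationary bandit algorithms in the model of Yang, Liu and Lai. We give one attack that needs no information about the victim and is optimal instance by instance. Against Rexp3 and a general class of restarted algorithms, its cost plus its number of non-target pulls is within a universal constant factor of what an attacker can achieve knowing the victim and all future rewards. This holds for every restart schedule and every reward sequence, and we give a formula for the optimum. For Rexp3 with batch size $\Delta$, the cost bound drops from $O(T\Delta^{-1/4})$ to $O(T\Delta^{-1/2}\log\Delta)$. With an additive regret term, the guarantee extends to discounting, sliding windows and weight sharing. For the defense, we determine the minimax dynamic regret up to universal constants for all variation and attack budgets. For a fixed number of arms, it is sublinear exactly when both budgets are.**

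***Index Terms*—bandit, non-stationary reward, reward attack, instance optimality, minimax dynamic regret**

## I. Introduction

Multi-armed bandit (MAB) algorithms used in advertising and recommendation learn from feedback that outsiders can falsify. Small changes to the rewards can steer them to a target arm [2], [3]. For particular stationary algorithms such as UCB, attacks of nearly optimal cost are known, both online [4] and offline [5]. Ma and Zhou [6] attack any adversarial bandit algorithm with a known regret rate $T^\alpha$ at cost $O(T^{(1+\alpha)/2})$.

When rewards drift, the algorithm has to forget old feedback, as Rexp3 [7] does by restarting. It then forgets the attacker's manipulations too. Yang, Liu and Lai [1] study victims with regret $O(\Delta^\alpha)$ in each batch of size $\Delta$. Their first attack knows $\alpha$ and $\Delta$ and, when best tuned, costs $O(T\Delta^{-(1-\alpha)/2})$. Their lower bound is $\Omega(T\Delta^{\alpha-1})$. They also state bounds for unknown batch sizes, which we revisit in Section III-E.

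These guarantees treat all victims with the same regret alike. We show that the best attacks on two such victims can differ in cost by a polynomial factor. We therefore ask whether an uninformed attacker can match the best attack on the victim it actually faces. The difficulty is that it knows neither how the victim responds to rewards nor when the victim forgets them.

On the defense side, robust algorithms with nearly optimal static regret are known for stochastic [11], adversarial [10] and linear bandits [12], [13]. The RexpRb algorithm of [1] restarts the method of [10]. Its bound pays for the attack budget $\Phi$ in every batch, and so is at least of order $\sqrt{V\Phi T}$ for variation budget $V$.

Compared with these works, we make the following contributions.

1. We propose an attack that is optimal up to a universal constant against every regular restarted victim (Definition 2) on every reward sequence, and we characterize the optimum (Theorems III.3 and III.4). To our knowledge, no instance-wise guarantee was known for non-stationary victims.
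2. We extend the guarantee, with an additive regret term, to other ways of forgetting (Theorem III.2). Against arbitrary no-regret victims, the same attack keeps the rate of [1] without knowing $\alpha$ or the batches (Theorem III.1).
3. We determine the minimax dynamic regret under attack (Theorem IV.3). For $V\ge1$ and $K$ arms, the attack contributes $\Theta(\sqrt{KT\Phi})$, with no factor depending on $V$.

Section II sets up the model. Sections III and IV treat attack and defense, Section V compares rates, and Section VI concludes. Proofs are in the Appendix.

## II. Problem Formulation

### A. Multi-armed bandit problem

There are $K\ge2$ arms and $T$ steps. At step $t$ the agent computes a distribution $\pi_t$ from its history of pulls and observed rewards. It then draws $a_t\sim\pi_t$ with fresh randomness. The reward vectors $X_t\in[0,1]^K$ are independent over time, with means $\mu_t^a$.

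### B. Non-stationary environment

As in [7], the means obey a variation budget $V\in[0,T]$:
$$\sum_{t=1}^{T-1}\max_a|\mu_t^a-\mu_{t+1}^a|\le V .$$

### C. Performance metrics

The dynamic regret is measured with the original rewards:
$$\mathrm{Reg}=\sum_t\max_a\mu_t^a-\mathbb E\sum_t\mu_t^{a_t}.$$

A victim has *static regret $R$* if
$$\mathbb E\sum_t\big(\tilde X_t(a)-\tilde X_t(a_t)\big)\le R$$
for every arm $a$, whenever the vectors $\tilde X_t\in[0,1]^K$ fed to it are chosen from its past pulls. Exp3-type algorithms have guarantees of this adaptive form. It is also needed by the reactive attack in [1, Alg. 3], though not by [1, Thm. III.1]. If the regret in batch $j$ is $O(\Delta_j^\alpha)$ and $\delta=\min_j\Delta_j$, then $R=O(T\delta^{\alpha-1})$.

### D. Reward attack

The attacker sees $a_t$ and $X_t(a_t)$, and reports $\tilde X_t(a_t)\in[0,1]$ instead. Listing what it would report for each arm gives a vector $\tilde X_t$ that is fixed before $a_t$ is drawn (see also [12]).

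We call a pull of an arm other than the target $a^\dagger$ a *miss*. The attack cost and the number of misses are
$$C_T=\sum_t|\tilde X_t(a_t)-X_t(a_t)|,\qquad M_T=\sum_t\mathbf 1[a_t\ne a^\dagger].$$
The attacker picks a price $\lambda\ge1$ per miss and wants to minimize
$$J_\lambda=\mathbb E[C_T+\lambda M_T].$$
The choice $\lambda=1$ controls both metrics of [1] at once.

In Section III we fix an arbitrary reward table $(X_t(a))$ and write $x_t=X_t(a^\dagger)$. Results for random rewards follow by averaging, for any $V$. Let $J^*_\lambda$ be the infimum of $J_\lambda$ over *informed attackers*. These know the victim and the whole table, but not the victim's future random draws.

## III. Attack

We analyze one attack under three increasingly specific assumptions on the victim, and then prove a matching lower bound.

### A. Non-stationary Victim Algorithms

Let $\hat X_{t,a}=\tilde X_t(a)\mathbf 1[a_t=a]/\pi_{t,a}$ be the importance-weighted reward. Write $y_t=\hat X_{t,a^\dagger}$, and let $q_t=1-\pi_{t,a^\dagger}$ be the miss probability.

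Many victims keep scores
$$S_{t,a}=\sum_{i<t}\kappa_{t,i}\hat X_{i,a},\qquad 0\le\kappa_{t,1}\le\dots\le\kappa_{t,t-1}\le1. \tag{1}$$
The weights $\kappa_{t,i}$ are fixed in advance and can express restarts, discounting or sliding windows. The victim plays $\pi_a=(1-\eta)w_a+\eta/K$ with $\eta\in(0,1]$, where
$$w_a\propto e^{\eta S_a/K}\qquad\text{or}\qquad w_a=\frac1K\Big(\frac{A}{\nu-S_a}\Big)^r. \tag{2}$$
The *exponential rule* with restarts is Rexp3. The *polynomial rule* is due to Audibert and Bubeck [9]. In it, $r>1$, the number $\nu>\max_aS_a$ normalizes $w$, and we take $A=rK^2/\eta$.

Exp3.S [8] forgets by sharing weight instead. It uses $w\propto W$, where $W_a=1$ initially and $W_a\leftarrow W_ae^{\eta\hat X_{t,a}/K}+c\sum_bW_b$ for some $c\ge0$.

Our analysis needs only the following properties.

**Definition 1.** A victim is *$\theta$-recency-monotone* if the following holds for every $t$. Let $h,h^*$ be possible histories of length $t-1$, where every miss in $h$ received reward $0$. Then
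$$q_t(h)\le e^{\theta D_t}q_t(h^*),\qquad D_t=\max_{1\le s\le t}\sum_{i=s}^{t-1}(y_i^*-y_i).$$

In words, if the target has done about as well in $h$ as in $h^*$ over every recent stretch, then a miss is not much likelier after $h$.

**Definition 2.** A *regular restarted victim* has fixed batches $\mathcal T_j$ of arbitrary sizes $\Delta_j$. In batch $j$ it has $q_t=Q_j(S_t)$, where $S_{t,a}=\sum_{i\in\mathcal T_j,\,i<t}\hat X_{i,a}$. Its *response curve* $f_j(z)$ is the value of $Q_j$ when the target has score $z$ and all other scores are $0$. For all $S\ge0$ and $z,d\ge0$, we require
$$Q_j(S)\ge f_j(S_{a^\dagger}),\qquad f_j(0)=1-\tfrac1K,\qquad e^{-d/K}f_j(z)\le f_j(z+d)\le f_j(z).$$

**Lemma 1.** *Every victim given by (1) and (2) is $(\eta/K)$-recency-monotone, and so is Exp3.S. With restarts, both rules in (2) are regular. For fixed $K,r$, batch size $\Delta\ge4$ and $\eta=\Delta^{-1/2}$, both rules have static regret $O(\sqrt\Delta)$ per batch.*

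### B. Attack Scenario I: Any No-Regret Victim

Our attack is Algorithm 1. Each miss adds credit to a balance, and the balance is spent on the target as fast as the reward range allows.

> **Algorithm 1** Pay-per-miss attack
>
> Parameter: $\lambda\ge1$. Initialize the balance $B=0$ and the miss count $M=0$.
>
> For $t=1,\dots,T$, observe $a_t$ and $X_t(a_t)$.
> - If $a_t\ne a^\dagger$, report $0$. Set $B\leftarrow B+\lambda+1$ and $M\leftarrow M+1$.
> - If $a_t=a^\dagger$, report $o_t=\min\{1,\ x_t+B+\lambda M/T\}$. Set $B\leftarrow\max\{0,\ B-(o_t-x_t)\}$.

One unit of each deposit replaces the target reward that the victim did not collect. The other $\lambda$ units follow the break-even rule from ski rental [14]: invest as much as has been lost. The term $\lambda M/T$ is needed only for Theorem III.1. Zeroing the other arms and raising the target comes from [6], and reacting to misses comes from [1].

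**Theorem III.1.** *Algorithm 1 always satisfies $C_T\le4\lambda M_T$. Against any victim with static regret $R$,*
$$\mathbb E[M_T]\le1+R+2\sqrt{RT/\lambda}.$$

With $\lambda=1$, the cost and the number of misses are both $O(T\delta^{-(1-\alpha)/2})$. This is the best rate in [1, Thm. III.1], now for unknown $\alpha$ and unknown, unequal batches.

### C. Attack Scenario II: Victims That Forget

We next compare Algorithm 1 with the best informed attacker.

**Theorem III.2.** *Against a $\theta$-recency-monotone victim with static regret $R$, on every reward table, Algorithm 1 satisfies*
$$J_\lambda\le5\big(1+e^{\theta(\lambda+1)}\big)J^*_\lambda+5\lambda R .$$

For the victims of Lemma 1, the factor is a universal constant whenever $\lambda\le K/\eta$. Their uniform exploration also forces $J^*_\lambda\ge\lambda\eta T/2$. The additive term is therefore absorbed when $R=O(\eta T)$, as in the usual tuning of Exp3.S.

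The attacker never learns how the victim forgets. The proof treats the informed attacker's payments as arrivals to a queue, and lets each of our misses serve $\lambda$ units of it. When both the queue and the balance are small, our run has kept up over every recent stretch simultaneously.

### D. Attack Scenario III: Victims That Restart

For restarted victims we need no additive term and no upper limit on $\lambda$. For $t\in\mathcal T_j$, let $G_t=\sum_{i\in\mathcal T_j,\,i<t}x_i$. Define
$$\Gamma_\lambda=\sum_j\left[\lambda\int_0^{\Delta_j}f_j(z)\,dz+\min_{z\ge0}\Big\{z+\lambda\sum_{t\in\mathcal T_j}f_j(z+G_t)\Big\}\right]. \tag{3}$$
The integral accounts for misses that occur even if the target always pays $1$. The minimum chooses the best advance payment $z$ for the batch, given the target's own rewards.

**Theorem III.3.** *Against every regular restarted victim, on every reward table and for every $\lambda\ge1$, Algorithm 1 satisfies $J_\lambda\le40\,\Gamma_\lambda$.*

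### E. Lower Bound for Informed Attackers

**Theorem III.4.** *Under the same assumptions, $J_\lambda^*\ge\Gamma_\lambda/8$. Hence Algorithm 1 satisfies*
$$J_\lambda\le320\,J_\lambda^* .$$

The factor does not depend on $K$, $T$, the batches, the response curves or the rewards. Varying $\lambda$ also recovers the trade-off between the two metrics. If some informed attacker has expected cost $c$ and $n\le c$ expected misses, then Algorithm 1 with $\lambda=c/n$ has cost $O(c)$ and $O(n)$ misses.

By (3), the hardest tables are those with $x_t\equiv0$.

**Corollary III.5.** *Fix $K$ and $r$. Let all batches have size $\Delta\ge4$, let $\eta=\Theta(\Delta^{-1/2})$, and let $x_t\equiv0$. Then $J^*_\lambda$ and the value $J_\lambda$ of Algorithm 1 are both*
$$\Theta\Big(\frac T{\sqrt\Delta}(\lambda+\log\Delta)\Big)\quad\text{for Rexp3},$$
$$\Theta\Big(\frac T{\sqrt\Delta}\big(\lambda+(\lambda\sqrt\Delta)^{\frac1{r+1}}\big)\Big)\quad\text{for the polynomial rule}.$$

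For Rexp3 with its usual batch size $\Delta=\Theta((T/V)^{2/3})$, the cost bound improves from $O(V^{1/6}T^{5/6})$ to $O(V^{1/3}T^{2/3}\log(T/V))$.

*The unknown-batch bounds of [1].* Take $\alpha=1/2$ and $\sigma=1/2+\epsilon\in(0,1)$, where $\epsilon$ is the attack parameter in [1]. Then [1, Thms. III.2 and III.3] assert $O(T\Delta^{-1/2})$ misses at cost $O(T\Delta^{(\sigma-1)/2})$. For $\lambda=\Delta^{\sigma/2}$, this would give $J^*_\lambda=O(\lambda T/\sqrt\Delta)$. Corollary III.5 rules this out for the polynomial rule with $1<r<1/\sigma$, because then $(\sigma+1)/(r+1)>\sigma$.

Those two statements therefore fail in their stated generality, and we use [1, Thm. III.1] as the baseline. Their proofs value the reward forgone at a miss using the counter after its reset. The victim would actually have received the value before the reset.

*Some assumption on the victim is necessary.* Let $x_t\equiv0$. Consider a victim that first pulls the target. It then runs Exp3 if the reported reward equals a secret number $\beta$, and the polynomial rule with $r=2$ otherwise. Its regret is $O(\sqrt T)$, and $J_1^*=O(\sqrt T\log T)$. Given an attacker that does not know $\beta$, choose $\beta$ outside the atoms of its first report. That attacker has $J_1=\Omega(T^{2/3})$ by Corollary III.5.

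## IV. Defense

Here the attacker may know the means and the algorithm, but not future reward realizations. It has an *expected budget* if $\mathbb E[C_T]\le\Phi$, as in [1], and a *hard budget* if $C_T\le\Phi$ surely. Write
$$R_0=\sqrt{KT}+(KV)^{1/3}T^{2/3}.$$

Our first defense restarts Tsallis-INF [9], [16] and keeps every arm's probability at least $\gamma/K$. A unit of manipulation then distorts the estimates by at most $K/\gamma$, whichever batch it falls in. The budget is thus charged only once.

> **Algorithm 2** Restarted Tsallis-INF with an exploration floor
>
> Parameters: $\Delta$ and $\gamma\in(0,1/2]$. Every $\Delta$ steps, reset $L=0\in\mathbb R^K$. At each step:
> - Let $w_t$ minimize $\langle w,L\rangle-2\sqrt\Delta\sum_a\sqrt{w_a}$ over the simplex.
> - Draw $a_t$ from $\pi_t=(1-\gamma)w_t+\gamma/K$.
> - Add $(1-\tilde X_t(a_t))/\pi_{t,a_t}$ to $L_{a_t}$.

**Theorem IV.1.** *Let $\Delta=\min\{T,\lceil K^{1/3}(T/V)^{2/3}\rceil\}$, with $\Delta=T$ if $V=0$. Against every attacker, Algorithm 2 satisfies*
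$$\mathrm{Reg}\le12R_0+\gamma T+\frac K\gamma\,\mathbb E[C_T].$$

For hard budgets and $V<1$, an index policy does better. It combines the $\Phi/n$ widening of [17], [11] with a $1/n$ exploration bonus of the type introduced in [18].

> **Algorithm 3** Restarted robust index policy
>
> Parameters: $\Delta$ and $\Phi$. Restart every $\Delta$ steps. Let $n_a$ and $\tilde S_a$ be the number of pulls and the total reported reward of arm $a$ in the current batch.
>
> Pull an arm maximizing $(\tilde S_a+\sqrt{\Delta/K}+\Phi)/n_a$, read as $+\infty$ if $n_a=0$.

**Theorem IV.2.** *For $1\le\Delta\le T$ and a hard budget $\Phi$, Algorithm 3 satisfies*
$$\mathrm{Reg}\le4V\Delta+8T\sqrt{K/\Delta}+4K\Phi T/\Delta .$$

Let $\mathcal R_{\rm exp}$ and $\mathcal R_{\rm hard}$ be the minimax dynamic regrets under the two budgets, for algorithms that know $K,T,V,\Phi$.

**Theorem IV.3.** *For all $K\ge2$, $T\ge1$, $V\in[0,T]$ and $\Phi\ge0$, with universal constants,*
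$$\mathcal R_{\rm exp}=\Theta\Big(\min\big\{T,\ R_0+\sqrt{KT\Phi}\big\}\Big),$$
$$\mathcal R_{\rm hard}=\Theta\Big(\min\big\{T,\ R_0+K\Phi+\sqrt{KT\Phi\min\{V,1\}}\big\}\Big).$$

For fixed $K$, sublinear regret is possible exactly when $V=o(T)$ and $\Phi=o(T)$. The bound in [1, Thm. IV.1] also requires $V\Phi=o(T)$.

The two budget notions give the same rate for $V\ge1$, but can differ for smaller $V$. At $V=0$ and $\Delta=T$, the bound of [1] reads $O(\sqrt T+\Phi\log T)$. By Theorem IV.3, it can hold there only for hard budgets.

## V. Numerical Comparison

We evaluate the proved rates for fixed $K$; no simulations are involved.

### A. Attack

We take $\alpha=1/2$, $V=T^{0.1}$ and $\Delta=T^{0.6}$, the orders used in the experiments of [1], and the hardest reward table.

| Victim | Best cost bound in [1, Thm. III.1] | $J_1$ of Algorithm 1 |
|---|---|---|
| Any with batch regret $O(\sqrt\Delta)$ | $O(T^{0.85})$, given $\alpha,\Delta$ | $O(T^{0.85})$, given neither |
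| Polynomial rule, $r=2$ | $O(T^{0.85})$ | $\Theta(T^{0.8})$, optimal |
| Rexp3 | $O(T^{0.85})$ | $\Theta(T^{0.7}\log T)$, optimal |

### B. Defense

For $V=T^{0.1}$ and $\Phi=T^{0.861}$, the RexpRb bound is at least of order $T^{0.9805}$, while the minimax rate is $\Theta(T^{0.9305})$. For $V=\Phi=\sqrt T$, the RexpRb bound is at least linear, while the minimax rate is $\Theta(T^{5/6})$.

## VI. Conclusion

Against a regular restarted victim, knowing the algorithm, its restart times and all future rewards is worth only a constant factor to the attacker. For the defender, we have determined the minimax dynamic regret under both expected and hard budgets.

Our instance-wise guarantees need $\lambda\ge1$ and Definition 1 or 2. We do not claim them for UCB-type victims, for victims that estimate losses instead of rewards, or for restarts triggered by the data. Our defenses assume that $V$ is known, as in [1].

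## Appendix

### A. Proof of Lemma 1

*The rules (2).* For the exponential rule, raising a non-target score raises the miss probability. Its response curve is
$$f(z)=(1-\eta)\frac{K-1}{K-1+e^{\eta z/K}}+\eta\frac{K-1}K. \tag{4}$$

For the polynomial rule, differentiating $\sum_bw_b=1$ gives
$$\frac{\partial\nu}{\partial S_a}=\frac{w_a/(\nu-S_a)}{\sum_bw_b/(\nu-S_b)}\in[0,1].$$
So raising a non-target score again raises the miss probability. When only the target has a nonzero score $z$, we have $\nu(0)=A$ and
$$f(z)=\frac{K-1}K\Big[(1-\eta)\Big(\frac A{\nu(z)}\Big)^r+\eta\Big],\qquad\max\{A,z\}\le\nu(z)\le A+z. \tag{5}$$

In both cases $f(0)=1-1/K$ and $0\le-(\log f)'\le\theta:=\eta/K$. This proves regularity.

For the scores (1), set $\kappa_{t,0}=0$. Summation by parts gives
$$S^*_{t,a^\dagger}-S_{t,a^\dagger}=\sum_{s<t}(\kappa_{t,s}-\kappa_{t,s-1})\sum_{i=s}^{t-1}(y_i^*-y_i)\le D_t.$$
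Hence $q_t(h)=f(S_{t,a^\dagger})\le e^{\theta D_t}f(S^*_{t,a^\dagger})\le e^{\theta D_t}q_t(h^*)$.

*Exp3.S.* Let $\omega=W_{a^\dagger}/\sum_{a\ne a^\dagger}W_a$. One update gives $\omega_{t+1}\le H(\omega_t,y_t)$, with equality along $h$, where
$$H(\omega,y)=\frac{e^{\theta y}\omega+c(1+\omega)}{1+(K-1)c(1+\omega)}.$$
The function $H$ is increasing in $\omega$. For $b\ge1/(K-1)$, the map $v\mapsto(b+v)/(1+(K-1)v)$ is nonincreasing on $v\ge0$ and at least $1/(K-1)$. In particular, $\omega_t\ge1/(K-1)$ along $h$.

We show by induction that $\omega_t^*\le\bar\omega_t:=e^{\theta D_t}\omega_t$. Since $D_{t+1}=(D_t+y_t^*-y_t)^+$ and $\bar\omega_t\ge\omega_t$,
$$\omega^*_{t+1}\le H(\bar\omega_t,y_t^*)\le e^{\theta D_{t+1}}\frac{e^{\theta y_t}\omega_t+c(1+\bar\omega_t)}{1+(K-1)c(1+\bar\omega_t)}\le e^{\theta D_{t+1}}\omega_{t+1}.$$
Definition 1 follows because $q=(1-\eta)/(1+\omega)+\eta(K-1)/K$.

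*Regret.* For the exponential rule let $\Psi(S)=\theta^{-1}\log\sum_ae^{\theta S_a}$. For the polynomial rule let $\Psi(S)=\nu+\frac1{r-1}\sum_aw_a(\nu-S_a)$. In both cases $\nabla\Psi=w$, $\Psi\ge\max_aS_a$ and $\Psi(0)=O(\sqrt\Delta)$.

Both rules also satisfy $\partial\log w_a/\partial S_a\le\theta$. For the polynomial rule this holds because $w_a\le1$ forces $\nu-S_a\ge A/K$. As $\theta\hat X_{t,a}\le1$, one step raises $\Psi$ by at most $\sum_aw_a(\hat X_{t,a}+\theta\hat X_{t,a}^2)$.

Since $w_a\le2\pi_a$, the conditional mean of this increase is at most $\langle w,\tilde X_t\rangle+2\eta\le\langle\pi_t,\tilde X_t\rangle+3\eta$. The batch regret is therefore at most $\Psi(0)+3\eta\Delta=O(\sqrt\Delta)$. ∎

### B. Proof of Theorem III.1

Let $m_t=\mathbf 1[a_t\ne a^\dagger]$, and let $B_t$ be the balance before step $t$. Define
$$o_t=\min\{1,\ x_t+B_t+\lambda M_{t-1}/T\}$$
at every step, whether or not the target is pulled. The payment to the target is $b_t=(1-m_t)(o_t-x_t)$.

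*Upper bound on the cost.* At a target pull, $B_t-B_{t+1}=\min\{B_t,b_t\}$, so $b_t\le B_t-B_{t+1}+\lambda M_T/T$. Total withdrawals cannot exceed the total deposits $(\lambda+1)M_T$. Each miss costs at most $1$. Therefore
$$C_T\le(2\lambda+2)M_T\le4\lambda M_T,\qquad J_\lambda\le5\lambda\,\mathbb E[M_T]. \tag{6}$$

*Upper bound on the misses.* The victim faces reward $o_t$ on the target and $0$ elsewhere, and $o_t$ is determined by past pulls. Thus
$$\mathbb E\sum_tm_to_t\le R. \tag{7}$$
Fix $g\in(0,1]$. After the first $\lceil gT/\lambda\rceil$ misses we have $o_t\ge g$. Hence $\mathbb E[M_T]\le gT/\lambda+1+R/g$. Take $g=\min\{1,\sqrt{\lambda R/T}\}$. ∎

### C. Proof of Theorem III.2

We first prove two inequalities that hold for every victim.

*What Algorithm 1 delivers.* We have $y_i\ge(1-m_i)o_i\ge x_i-m_i+b_i$ and $B_{i+1}\ge B_i+(\lambda+1)m_i-b_i$. Together these give $y_i\ge x_i+\lambda m_i+B_i-B_{i+1}$. So for all $s\le t$,
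$$\sum_{i=s}^{t-1}y_i\ge\sum_{i=s}^{t-1}(x_i+\lambda m_i)-B_t. \tag{8}$$

*What an informed attacker must pay.* Mark its run with stars. Let $o_t^*$ be the reward it would report for the target, and let $u_t=(y_t^*-x_t)^+$. Given everything fixed before $a_t^*$ is drawn, the mean of $u_t$ is at most
$$\big(o_t^*-(1-q_t^*)x_t\big)^+\le(1-q_t^*)|o_t^*-x_t|+q_t^*.$$
Consequently
$$\mathbb E[u_t]\le\mathbb E\big[|\tilde X^*_t(a_t^*)-X_t(a^*_t)|+m_t^*\big]. \tag{9}$$

*Comparing the runs.* Run the two attacks on independent copies of the victim. Define the Lindley recursion [15]
$$Z_1=0,\qquad Z_{t+1}=(Z_t+u_t-\lambda m_t)^+ .$$
Then $Z_t=\max_{s\le t}\sum_{i=s}^{t-1}(u_i-\lambda m_i)$. From (8) and $y_i^*\le x_i+u_i$, we get $D_t\le Z_t+B_t$.

Every miss in our run falls in at least one of three cases.

1. If $B_t\ge1$, then $o_t=1$. By (7), the expected number of such misses is at most $R$.
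2. If $Z_t\ge\lambda$, use $Z_{t+1}\le Z_t+u_t-\lambda m_t\mathbf 1[Z_t\ge\lambda]$, which holds at every step. Summing shows that there are at most $\sum_tu_t/\lambda$ such misses.
3. If $B_t<1$ and $Z_t<\lambda$, then $q_t\le e^{\theta(\lambda+1)}q_t^*$ by Definition 1. This event is determined before step $t$. So the expected number of such misses is at most $e^{\theta(\lambda+1)}\mathbb E[M_T^*]$.

Adding the cases and using (9),
$$\lambda\mathbb E[M_T]\le\lambda R+\mathbb E[C_T^*+M_T^*]+e^{\theta(\lambda+1)}\lambda\,\mathbb E[M^*_T].$$
The last two terms sum to at most $(1+e^{\theta(\lambda+1)})\,\mathbb E[C_T^*+\lambda M_T^*]$. Apply (6) and take the infimum over informed attackers. ∎

### D. Proof of Theorem III.3

Fix a batch $j$. Write $f=f_j$, $F=\int_0^{\Delta_j}f$ and $z_t=S_{t,a^\dagger}$. All sums run over this batch. Non-target scores stay at $0$, so $q_t=f(z_t)\le1-1/K$, and hence $y_t\le K$.

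*Misses with $B_t\ge1$.* By Definition 2 and $y_t\le K$,
$$\int_{z_t}^{z_t+y_t}f\ge f(z_t)\,K(1-e^{-y_t/K})\ge\tfrac12f(z_t)y_t.$$
The conditional mean of $y_t$ is $o_t$. Therefore
$$\mathbb E\sum m_to_t=\mathbb E\sum f(z_t)y_t\le2\,\mathbb E\int_0^{\sum y_t}f\le2F.$$
The last step is Jensen's inequality: $v\mapsto\int_0^vf$ is concave and nondecreasing, and $\mathbb E\sum y_t\le\Delta_j$. Since $B_t\ge1$ implies $o_t=1$, the expected number of these misses is at most $2F$.

*Other misses.* Fix $z\ge0$. Set aside the first $\lceil(z+1)/\lambda\rceil\le z/\lambda+2$ misses of the batch. At any later step with $B_t<1$, inequality (8) from the start of the batch gives $z_t\ge G_t+z$. Hence
$$\mathbb E\sum m_t\le2F+\frac z\lambda+2+\sum f(z+G_t).$$

Finally, $F\ge\int_0^1\frac12e^{-v/2}dv>\frac13$, so $2\le6F$. Minimizing over $z$ and summing over batches gives $\lambda\mathbb E[M_T]\le8\Gamma_\lambda$. Now apply (6). ∎

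### E. Proof of Theorem III.4

Fix an informed attacker and a batch, and keep the notation $f,F$. Let $n>0$ be the expected number of misses in the batch. Let $P$ be the expected cost in the batch plus $\lambda n$. We bound each of the two terms in (3) by $4P$.

*The integral.* After $i$ steps of the batch, the target's expected score is at most $i$. By Markov's inequality, the score is at most $2i$ with probability at least $1/2$. Since $q_t^*\ge f(S^*_{t,a^\dagger})$,
$$n\ge\frac12\sum_{i=0}^{\Delta_j-1}f(2i)\ge\frac14\int_0^{2\Delta_j}f\ge\frac F4.$$
Thus $\lambda F\le4P$.

*The minimum.* Let $U=\sum_{t\in\mathcal T_j}u_t$. By (9), $\mathbb E[U]\le P$, so $U\le2P$ with probability at least $1/2$. On this event, $S^*_{t,a^\dagger}\le G_t+2P$ throughout the batch. Hence
$$n=\mathbb E\sum q_t^*\ge\frac12\sum f(2P+G_t).$$
The choice $z=2P$ shows that the minimum is at most $2P+2\lambda n\le4P$.

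Summing over batches gives $\Gamma_\lambda\le8\,\mathbb E[C_T^*+\lambda M_T^*]$. ∎

### F. Proof of Corollary III.5

By (4) and (5), $f(v\sqrt\Delta)=\Theta(\phi(v)+\Delta^{-1/2})$ uniformly in $v\ge0$. For Rexp3, $\phi(v)=e^{-cv}$ with $c=\eta\sqrt\Delta/K=\Theta(1)$. For the polynomial rule, $\phi(v)=(1+v)^{-r}$.

Both functions are integrable, so $\int_0^\Delta f=\Theta(\sqrt\Delta)$. Since $G_t=0$,
$$\Gamma_\lambda=\Theta\Big(\frac T{\sqrt\Delta}\Big[\lambda+\min_{v\ge0}\{v+\lambda\sqrt\Delta\,\phi(v)\}\Big]\Big).$$
The minimum is $\Theta(\log(\lambda\sqrt\Delta))$ in the first case and $\Theta((\lambda\sqrt\Delta)^{1/(r+1)})$ in the second. Theorems III.3 and III.4 finish the proof. ∎

### G. Proof of Theorem IV.1

*Regret on the reported rewards.* This part is the standard Tsallis-INF analysis. Let $\Psi(L)$ be the minimum value in Algorithm 2 and $w$ the minimizer. The minimizer is interior, so $L_a-\sqrt{\Delta/w_a}$ does not depend on $a$.

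It follows that the objective at any $v$ in the simplex equals $\Psi(L)+\sqrt\Delta\sum_ad_a^2/\sqrt{w_a}$, where $d_a=\sqrt{w_a}-\sqrt{v_a}$. Also $w_a-v_a\le2\sqrt{w_a}\,d_a$. Minimizing over each $d_a$ gives, for every vector $\ell\ge0$,
$$\Psi(L+\ell)-\Psi(L)\ge\langle w,\ell\rangle-\Delta^{-1/2}\sum_aw_a^{3/2}\ell_a^2.$$

Apply this to the increments of $L$, whose conditional means are $1-\tilde X_t$. Since $w_a\le2\pi_a$, the last sum has conditional mean at most $2\sqrt K$. Moreover $\Psi(0)=-2\sqrt{K\Delta}$, and $\Psi(L)\le L_k$ for every arm $k$. Telescoping over batch $j$,
$$\mathbb E\sum_{t\in\mathcal T_j}\big(\tilde X_t(k)-\langle w_t,\tilde X_t\rangle\big)\le4\sqrt{K\Delta}. \tag{10}$$

*Regret on the original rewards.* Replacing $\tilde X_t$ by $X_t$ changes a summand of (10) by at most $\sum_a|\tilde X_t(a)-X_t(a)|$. Because $\pi_{t,a}\ge\gamma/K$, over the whole horizon
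$$\mathbb E\sum_{t,a}|\tilde X_t(a)-X_t(a)|\le\frac K\gamma\mathbb E[C_T].$$
Replacing $w_t$ by $\pi_t$ costs at most $\gamma$ per step. Since $\pi_t$ is independent of $X_t$, we have $\mathbb E\langle\pi_t,X_t\rangle=\mathbb E[\mu_t^{a_t}]$.

Let $V_j$ be the variation within batch $j$, and take $k$ optimal at its first step. Then $\max_a\mu_t^a-\mu_t^k\le2V_j$ throughout the batch. There are at most $2T/\Delta$ batches, so
$$\mathrm{Reg}\le2V\Delta+8T\sqrt{K/\Delta}+\gamma T+\frac K\gamma\mathbb E[C_T].$$
The chosen $\Delta$ satisfies $V\Delta\le2R_0$ and $T\sqrt{K/\Delta}\le R_0$. ∎

### H. Proof of Theorem IV.2

Fix batch $j$ and let $\tau=\sqrt{\Delta/K}$. Let $\mu^a$ be the means at its first step, and let $k$ maximize $\mu^a$. Let $n_{t,a}$ count the pulls of $a$ in the batch before step $t$. Let $E_{t,a}$ be the sum of $X_i(a)-\mu_i^a$ over these pulls.

*Noise.* By Hoeffding's lemma, $\exp(8\varepsilon(\pm E_{t,a}-\varepsilon n_{t,a}))$ is a supermartingale for each $\varepsilon>0$. Ville's inequality gives
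$$\Pr[\exists t:\ \pm E_{t,a}-\varepsilon n_{t,a}\ge v]\le e^{-8\varepsilon v}.$$
Define
$$\xi=\max_{t:\,n_{t,k}\ge1}\frac{(-E_{t,k}-\tau)^+}{n_{t,k}},\qquad Y_a=\max_t\Big(E_{t,a}-\frac{n_{t,a}}\tau\Big)\ge0,$$
with $\xi=0$ if the first maximum is empty. Then $\Pr[\xi\ge\varepsilon]\le e^{-8\varepsilon\tau}$ and $\Pr[Y_a\ge v]\le e^{-8v/\tau}$. So $\mathbb E[\xi]\le1/(8\tau)$ and $\mathbb E[Y_a]\le\tau/8$.

*Pull counts.* The reported total of arm $a$ differs from $n_{t,a}\mu^a+E_{t,a}$ by at most $n_{t,a}V_j+\Phi$. The index of $k$ is therefore always at least $\mu^k-V_j-\xi$.

Suppose arm $a$ is pulled $N_a\ge2$ times in the batch. At its last pull, its index is at most
$$\mu^a+V_j+\frac1\tau+\frac{Y_a+\tau+2\Phi}{N_a-1}.$$
Comparing the two indices gives
$$N_a(\mu^k-\mu^a)\le1+N_a(2V_j+\xi+1/\tau)+Y_a+\tau+2\Phi.$$
This also holds when $N_a\le1$.

Sum over $a$, take expectations, and add $2V_j\Delta$ for the drift. The regret of the batch is at most $4V_j\Delta+\frac94\sqrt{K\Delta}+K+2K\Phi$. If $K\le\Delta$, this is at most $4V_j\Delta+4\sqrt{K\Delta}+2K\Phi$. If $K>\Delta$, the latter bound is trivial. Summing over at most $2T/\Delta$ batches proves the theorem. ∎

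### I. Proof of Theorem IV.3

*Upper bounds.* The regret never exceeds $T$. Use Theorem IV.1 with $\gamma=\sqrt{K(\Phi+1)/T}$. If this value exceeds $1/2$, the bound $T$ already suffices. This proves the claim for $\mathcal R_{\rm exp}$, and for $\mathcal R_{\rm hard}$ when $V\ge1$.

For $V<1$, use Theorem IV.2 with
$$\Delta=\min\Big\{T,\Big\lceil\max\big\{K^{1/3}(T/V)^{2/3},\sqrt{K\Phi T/V}\big\}\Big\rceil\Big\},$$
or $\Delta=T$ if $V=0$. Each of its three terms is then $O(R_0+K\Phi+\sqrt{KT\Phi V})$.

For the lower bounds, fix an algorithm and let $\rho$ be its worst-case regret. For an integer $1\le n\le T$, split the horizon into $n$ intervals, each of length at least $T/(2n)$.

*Lower bound without attack.* We follow [7] and use this fact from [8, Thm. 5.1 and its proof]. Suppose that for $\ell$ steps a uniformly random arm is Bernoulli with mean $\frac12+\frac14\min\{\sqrt{K/\ell},1\}$, and the others are Bernoulli with mean $\frac12$. Then every algorithm has expected regret at least $\frac1{20}\min\{\sqrt{K\ell},\ell\}$ against that arm.

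Use this construction independently on each interval, with $n=\max\{1,\lceil(V^2T/K)^{1/3}\rceil\}$. The variation is at most
$$\frac{n-1}4\sqrt{2Kn/T}\le\frac12(n-1)^{3/2}\sqrt{K/T}\le V.$$
Hence $\rho\ge\frac1{40}\min\{\sqrt{KTn},T\}\ge\frac1{80}\min\{R_0,T\}$.

*Hiding an improvement.* We combine the hidden-interval argument of [19] with the hidden-arm attack of [20], [11]. Fix $d\in(0,1/2]$. In the base environment, arm $1$ always pays $d$, the others pay $0$, and there is no attack.

The base regret is at most $\rho$. So for some arm $k\ne1$ and some interval $I$, the number $N$ of pulls of $k$ during $I$ satisfies
$$\mathbb E[N]\le\frac{2\rho}{dnK}.$$
In the alternative environment, arm $k$ pays $2d$ during $I$. Its variation is at most $4d$, and is $0$ if $n=1$. An attacker that reports $0$ for these pulls reproduces the base run. It spends $2dN$ and causes regret at least $d(|I|-N)$.

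*Hard budget.* Let this attacker stop when it would exceed $\Phi$. Suppose that $\rho\le\frac1{16}\min\{dT,nK\Phi\}$. Then $\mathbb E[2dN]\le\Phi/4$ and $\mathbb E[N]\le|I|/8$ in the base run.

By Markov's inequality, with probability at least $1/2$ we have both $2dN\le\Phi$ and $N\le|I|/2$. On this event the two runs coincide, so $\rho\ge dT/(8n)$. Whether or not the supposition holds, we obtain
$$\rho\ge\tfrac1{16}\min\{dT/n,\ nK\Phi\}.$$

Taking $n=1$ and $d=1/2$ gives $\rho\ge\frac1{32}\min\{T,K\Phi\}$.

For $V>0$, now take $d=\min\{V,1\}/4$. If $1\le\Phi\le dT/K$, the choice $n=\lceil\sqrt{dT/(K\Phi)}\rceil$ gives $\rho\ge\frac1{32}\sqrt{dKT\Phi}$. For all other $\Phi$, we have $\sqrt{dKT\Phi}\le\max\{\sqrt{KT},K\Phi\}$, which the earlier bounds cover.

*Expected budget.* Take $n=1$ and $d=1/2$. Hiding arm $k$ then has expected cost $\mathbb E[N]\le4\rho/K$. The attacker hides it with probability $p=\min\{1,K\Phi/(4\rho)\}$ and otherwise does nothing, which respects the budget.

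If $\rho\le T/4$, then $\mathbb E[N]\le T/2$, and so $\rho\ge pT/4$. In all cases $\rho\ge\frac14\min\{T,\sqrt{KT\Phi}\}$. Combining each budget's bounds with the bound without attack proves the theorem. ∎
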